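Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Short Proofs of Zălinescu's Results on Recession Cones and Proper Efficiency

**Abstract.** We give short, self-contained proofs of two results of Zălinescu. The first is that Luc's recession cone and Dedieu's asymptotic cone agree for nonempty asymptotically bounded sets. Our argument works in every separated topological linear space, so it replaces two earlier criteria by one. The second is that a properly efficient point of a section is properly efficient for the whole set. Here, the ordering cone $C$ is convex and admits a strictly positive continuous linear functional, and the vertex of the section lies strictly above the point. The set is asymptotically compact outside a bounded set, and its asymptotic cone meets $-\mathrm{cl}(C)$ only at the origin.

**Key Words.** Topological linear spaces, recession cones, asymptotic cones, asymptotic compactness, dilating cones, proper efficiency.

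## 1. Introduction

The directions in which a nonconvex set goes to infinity can be described by the asymptotic cone of Dedieu (Ref. 1) or by the recession cone of Luc (Refs. 2 and 3). Zălinescu (Ref. 4) compared the two. He proved that they are equal for sets which generate a locally bounded cone after a bounded part is removed and, by another argument, for asymptotically bounded subsets of a locally convex space (Ref. 4, Propositions 3.3 and 3.4). He then carried over to locally convex spaces a finite-dimensional theorem of Luc, which reduces proper efficiency for a set to proper efficiency for one of its sections (Ref. 4, Proposition 4.3).

Our aim is to prove these results more simply, with no additional hypothesis. In Section 3, both equality criteria are deduced from one elementary inclusion. Section 4 treats the theorem on proper efficiency. The only earlier proof of its infinite-dimensional form known to us is that of Ref. 4. It uses a description of the interior of a cone through a base, a separate theorem for bounded sets, a lemma on the closures of dilated cones, and a result on nets from Ref. 5. We write the dilated cones as inverse images of the ordering cone under linear maps, after which a single compactness argument suffices. No result of Refs. 4 and 5 is assumed. The results of Ref. 4 on sums of sets are not considered here.

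## 2. Preliminary Notions and Notations

We follow the terminology of Ref. 4. Let $E$ be a real separated topological linear space, with topological dual $E^*$. We write $\mathscr V$ for the family of closed balanced neighborhoods of $0$, which is a neighborhood base, and $\mathscr B$ for the family of bounded sets. Cones contain $0$, and $\mathrm{cone}(A)$ is the smallest cone containing $A$. A set $B$ is a base of the cone $C$ when $C=\mathrm{cone}(B)$ and $0\notin\mathrm{cl}(B)$. For $\Lambda\subset\mathbb R$, put $\Lambda\cdot A=\{\lambda a:\lambda\in\Lambda,\ a\in A\}$.

A set $A$ is asymptotically bounded (a.b.) if $V\cap([0,1]\cdot A)$ is bounded for some $V\in\mathscr V$. It is asymptotically compact (a.c.) if this intersection is relatively compact for some $V\in\mathscr V$. In both definitions, $V$ can be replaced by any smaller member of $\mathscr V$. The set $A$ is locally bounded if each of its points has a neighborhood whose intersection with $A$ is bounded. The following conditions on $A$ come from Ref. 4 and Refs. 2–3, respectively:

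(CA) $A\setminus A_0$ is a.c. for some $A_0\in\mathscr B$;

(CB) $\mathrm{cl}(\mathrm{cone}(A\setminus A_0))$ has a compact base for some $A_0\in\mathscr B$.

The asymptotic cone and the recession cone of a nonempty set $A$ are
$$A_\infty=\bigcap_{t>0}\mathrm{cl}([0,t]\cdot A),\qquad \mathrm{Rec}(A)=\bigcap_{B\in\mathscr B}\mathrm{cl}(\mathrm{cone}(A\setminus B)).$$
Both are cones, and $A_\infty\subset\mathrm{Rec}(A)$ (Refs. 2 and 3). To check the inclusion, let $0\ne x\in A_\infty$ and $B\in\mathscr B$. Choose $W\in\mathscr V$ with $x\notin W$, and $t>0$ with $[0,t]\cdot B\subset W$. Then $[0,t]\cdot A\subset W\cup\mathrm{cone}(A\setminus B)$. Since $W$ is closed, $x\in\mathrm{cl}(\mathrm{cone}(A\setminus B))$.

## 3. Results

The first statement is Proposition 3.4 of Ref. 4 without local convexity. We remove from $A$ the same bounded sets as in that paper. The estimate made there with the triangle inequality turns out to be unnecessary.

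**Proposition 3.1.** If $A\subset E$ is nonempty and asymptotically bounded, then $\mathrm{Rec}(A)=A_\infty$.

**Proof.** Take $V\in\mathscr V$ such that $D:=V\cap([0,1]\cdot A)$ is bounded. For $0<t\le1$, we have
$$V\cap\mathrm{cone}(A\setminus t^{-1}D)\subset[0,t]\cdot A.\tag{1}$$
Indeed, if $a\in A$ and $sa\in V$ with $s>t$, then $ta\in V$ because $V$ is balanced, and so $a\in t^{-1}D$.

Since $t^{-1}D$ is bounded and $\mathrm{int}(V)$ is open, (1) gives $\mathrm{int}(V)\cap\mathrm{Rec}(A)\subset\mathrm{cl}([0,t]\cdot A)$ for all these $t$. Hence $\mathrm{int}(V)\cap\mathrm{Rec}(A)\subset A_\infty$. As $\mathrm{int}(V)$ is absorbing and $\mathrm{Rec}(A)$ and $A_\infty$ are cones, $\mathrm{Rec}(A)\subset A_\infty$. The opposite inclusion was checked in Section 2. □

Proposition 3.3 of Ref. 4 now needs no separate argument with nets.

**Corollary 3.1.** Let $A\subset E$ be nonempty. Suppose that $\mathrm{cone}(A\setminus A_0)$ is locally bounded for some $A_0\in\mathscr B$, or that $A$ satisfies (CA) or (CB). Then $\mathrm{Rec}(A)=A_\infty$.

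**Proof.** In each case, $V\cap([0,1]\cdot(A\setminus A_0))$ is bounded for some $V\in\mathscr V$. In the first case, use local boundedness at $0$. Under (CA), use the fact that relatively compact sets are bounded. Under (CB), choose $V$ disjoint from the compact base $B$, so that $V\cap\mathrm{cone}(B)\subset[0,1]\cdot B$. Since $[0,1]\cdot A_0$ is also bounded, $A$ is a.b., and Proposition 3.1 applies. □

**Remark 3.1.** The equality holds for all nonempty subsets of $E$ exactly when $0$ has a bounded neighborhood. If it has one, every set is a.b. If it has none, take $V\in\mathscr V$ with $V\ne E$. Bounded sets have empty interior, so $\mathrm{cl}(V\setminus B)\supset\mathrm{int}(V)$ for every $B\in\mathscr B$. Thus $\mathrm{Rec}(V)=E$, whereas $V_\infty\subset V$.

## 4. Application

Let $C\subset E$ be a convex cone and let $X\subset E$. We write $x\in\mathrm{PropE}(X,C)$ when some convex cone $K$ satisfies
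$$C\setminus\{0\}\subset\mathrm{int}(K),\qquad X\cap(x-K)=\{x\}.$$
This is called proper efficiency in the sense of Lampe in Ref. 4, and it is also known as Henig's global proper efficiency (see Refs. 6 and 7).

We assume that

(P) there exists $f\in E^*$ with $f(z)>0$ for all $z\in C\setminus\{0\}$.

In Ref. 4, $E$ is locally convex and $C$ has a convex base $B$. Strict separation of $0$ from $\mathrm{cl}(B)$ then gives (P). The following statement therefore contains Proposition 4.3 of Ref. 4. By Corollary 3.1, one may read $\mathrm{Rec}(X)$ for $X_\infty$ in it.

**Proposition 4.1.** Let $C\subset E$ be a convex cone satisfying (P). Let $X\subset E$ satisfy (CA) and $X_\infty\cap(-\mathrm{cl}(C))=\{0\}$. If $x\in X$ and $e\in x+\mathrm{int}(C)$, then
$$x\in\mathrm{PropE}(X,C)\iff x\in\mathrm{PropE}(X\cap(e-C),C).$$

**Proof.** The direct implication holds with the same cone $K$, since $x\in e-C$. For the converse, put $d=e-x\in\mathrm{int}(C)$ and, for integers $n\ge1$,
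$$T_nz=z+n^{-1}f(z)d,\qquad C_n=T_n^{-1}(C).$$
The map $T_n$ is linear and continuous, and it sends $C\setminus\{0\}$ into $C+\mathrm{int}(C)\subset\mathrm{int}(C)$. So $C_n$ is a convex cone with $C\setminus\{0\}\subset\mathrm{int}(C_n)$. It is enough to find $n$ such that
$$X\cap(x-C_n)\subset e-C.\tag{2}$$
Indeed, if a cone $K$ shows that $x$ is properly efficient for $X\cap(e-C)$, then by (2) the cone $K\cap C_n$ shows that it is properly efficient for $X$.

Suppose that (2) fails for every $n$. Choose $x_n\in X$ with $T_n(x-x_n)\in C$ and $e-x_n\notin C$. The identity
$$e-x_n=T_n(x-x_n)+\bigl(1-n^{-1}f(x-x_n)\bigr)d$$
forces $f(x-x_n)>n$, so $f(x_n)\to-\infty$.

By (CA), there are $X_0\in\mathscr B$ and $V\in\mathscr V$ such that $D:=V\cap([0,1]\cdot(X\setminus X_0))$ is relatively compact. Shrink $V$ so that $|f|\le1$ on $V$. As $f$ is bounded on $X_0$, for large $n$ we have $x_n\notin X_0$ and $|f(x_n)|\ge1$. For these $n$, put
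$$t_n=\max\{t\ge0:tx_n\in V\},\qquad y_n=t_nx_n.$$
The maximum exists because $V$ is closed and $|f|\le1$ on $V$, and it satisfies $0<t_n\le1/|f(x_n)|\le1$. Hence $t_n\to0$, $y_n\in D$, and $2y_n\notin V$.

Let $y$ be a cluster point of $(y_n)$. Then $y\in X_\infty$ because $t_n\to0$, and $y\ne0$ because $y_n\notin\frac12V$. Finally,
$$C\ni t_nT_n(x-x_n)=-y_n+\Bigl[t_nx+n^{-1}\bigl(t_nf(x)-f(y_n)\bigr)d\Bigr].$$
The bracket tends to $0$, since $t_n\to0$ and $|f(y_n)|\le1$. Therefore $-y\in\mathrm{cl}(C)$, contrary to $X_\infty\cap(-\mathrm{cl}(C))=\{0\}$. □

**Remark 4.1.**

(a) A nonempty bounded set $X$ satisfies (CA) and has $X_\infty=\{0\}$. Thus Proposition 4.2 of Ref. 4, which is a step of the proof given there, becomes a special case.

(b) In finite dimensions, every set is a.c., and (P) holds whenever $\mathrm{cl}(C)$ is pointed. This recovers Luc's theorem (Refs. 2 and 3).

**Remark 4.2.** The cones $C_n$ are not new. Suppose that $E\ne\{0\}$, and put $u=d/f(d)$, $\epsilon=f(d)/n$, and $\tilde B=\{z\in C:f(z)=1\}-u$. The map $T_n$ is bijective, and $T_n(u+(1+\epsilon)b)=(1+\epsilon)(u+b)$ for $b\in\tilde B$. Hence
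$$C_n=\mathrm{cone}(u+(1+\epsilon)\tilde B).$$
Apart from the parameter and a closure of $\tilde B$, these are the cones of Ref. 4. The idea of intersecting them with $K$ is also taken from that paper. For the nonnegative orthant and for polyhedral cones, dilation by a rank-one perturbation is a familiar device (see Weidner, Ref. 7, and Kaliszewski, Ref. 8). Rescaling an unbounded sequence to obtain a nonzero asymptotic direction is the usual way of exploiting asymptotic compactness (cf. Ref. 5, Proposition 2.2(v)).

The simplification comes from using the formula $C_n=T_n^{-1}(C)$ to prove (2) directly. The interior condition then follows from continuity, the reduction to bounded sets is replaced by the inequality $f(x-x_n)>n$, and the limit is taken in the fixed cone $C$.
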